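# The Sample Complexity of Verifying Optimal Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Huang, and Zhang (STOC 2019) showed that learning a $(1-\epsilon)$-optimal single-item auction for $n$ independent bidders takes a number of samples linear in $n$. We ask how far their bounds can be reduced when an untrusted party who knows the value distributions offers to help. For each of their four families of distributions, the answer is a factor of $\sqrt n$. We give a one-message protocol and a lower bound against all interactive protocols. For small $\epsilon$, the two match up to a constant factor for regular and for bounded values. For MHR values, with integer-valued distributions allowed and $\epsilon=O(1/\log n)$, they match up to logarithmic factors.

A second lower bound shows that the helper must disclose much more than the auction. Suppose the seller is given a particular posted-price auction and a $b$-bit certificate, and only has to tell whether the auction is exactly optimal or fails to be $\epsilon$-optimal. For $\epsilon=O(1/\log^3 n)$ and $1\le b=O(n/\log^2 n)$, she saves at most a factor of $O(\sqrt b\log^6 n)$ over the learning bound. The proof combines moment matching with a pinning argument.

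## 1 Introduction

A seller has one item and faces $n$ bidders whose values are drawn from a product distribution $\mathbf D=D_1\times\dots\times D_n$. If she knows $\mathbf D$, the auction of Myerson [22] maximizes her expected revenue. Cole and Roughgarden [8] asked how many i.i.d. samples of the value profile she needs if she does not. After several improvements (e.g., [11, 17]), Guo, Huang, and Zhang [15] answered this question up to poly-logarithmic factors for four families of distributions. We write $N$ for their bound, shown in Table 1. It is linear in $n$ in every case.

A seller with little data often has access to someone with a lot, such as a platform or a consultant. That party can recommend an auction, but it may be mistaken or have interests of its own. With bounded values, the seller can cheaply measure what the recommended auction earns. It is much less clear how she can check that no other auction earns more. How far can $N$ be reduced by advice that she does not trust?

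| Setting | Learning bound $N$ [15] | Verifying: lower bound | Verifying: upper bound | Auditing with $b$ bits |
|---|---|---|---|---|
| Regular | $n\epsilon^{-3}$ | $\Omega(\sqrt n\,\epsilon^{-3})$ | $O(\sqrt n\,\epsilon^{-3})$ | $\tilde\Omega(n\epsilon^{-3}/\sqrt b)$ |
| MHR | $n\epsilon^{-2}$ | $\tilde\Omega(\sqrt n\,\epsilon^{-2})$ | $\tilde O(\sqrt n\,\epsilon^{-2})$ | $\tilde\Omega(n\epsilon^{-2}/\sqrt b)$ |
| $[1,H]$ | $nH\epsilon^{-2}$ | $\Omega(\sqrt n\,H\epsilon^{-2})$ | $O(\sqrt n\,H\epsilon^{-2})$ | $\tilde\Omega(nH\epsilon^{-2}/\sqrt b)$ |
| $[0,1]$-additive | $n\epsilon^{-2}$ | $\Omega(\sqrt n\,\epsilon^{-2})$ | $O(\sqrt n\,\epsilon^{-2})$ | $\tilde\Omega(n\epsilon^{-2}/\sqrt b)$ |

**Table 1.** The last three columns are Theorems 2, 1, and 3. Theorem 2 needs $\epsilon$ below a constant, or $\epsilon=O(1/\log n)$ for MHR. Theorem 3 needs $\epsilon=O(1/\log^3n)$ and $b=O(n/\log^2n)$.

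### 1.1 Previous Approaches

To our knowledge, the sample complexity of this verification problem has not been studied. Existing tools give partial answers.

**Testing the claimed prior.** The seller can ask for $\mathbf D$ and test the answer. Testing identity to a product distribution with $K$ values per coordinate, at total variation distance $\epsilon$, takes $O(\sqrt{nK}\epsilon^{-2})$ samples [3]; see also [5, 9]. For values in $[0,1]$, rounding to multiples of $\epsilon$ gives $O(\sqrt n\,\epsilon^{-5/2})$. This approach pays for the discretization, just as the $\epsilon$-net approach to learning does. For small $\epsilon$ it is worse than learning from scratch.

**Generic limits on certificates.** Chiesa and Gur [7] observed that a tester which uses a $b$-bit certificate can be repeated $O(b)$ times and then run on every possible certificate. So the certificate saves at most a factor of $O(b)$. This argument leaves open whether about $\sqrt n$ bits could give the full saving of $\sqrt n$.

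### 1.2 Our Contributions

We distinguish two tasks. In *verifying*, the seller talks to a prover and must either reject or output a nearly optimal auction. In *auditing*, the auction is given, and a certificate of limited length must convince her that it is nearly optimal.

**Our Verifier.** The prover sends a claimed prior. The verifier converts her samples into ranks under this prior and tests that the ranks are uniform. If they are, she runs Myerson's auction for the claimed prior with its values capped. The honest prover need not know $\mathbf D$ exactly. It may send the empirical distribution of $\tilde O(N)$ samples of its own. Unlike the learner of [15], our verifier is told the family.

**Analysis via Revenue Monotonicity.** As in [15], we compare distributions by stochastic dominance and use the strong revenue monotonicity of [11]. The new ingredient is a stability lemma that weights a relative error in a bidder's quantiles by her own share of the revenue. It tells the verifier which quantiles of each bidder deserve attention. The costs of testing the other scales then form a convergent series, so neither discretization nor the number of scales appears in the bound.

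**Lower Bound Constructions.** Both lower bounds use a one-parameter version of the hard instance in [15]. Each challenger $i$ has a parameter $\theta_i$, and a fixed posted-price auction is exactly optimal whenever all $\theta_i\le0$. Comparing $\theta=\mathbf 0$ with random signs gives the $\sqrt n$ bound.

Auditing is harder because optimality is a system of inequalities, and bidders who satisfy theirs with slack can mask bidders who violate theirs. We show this by moment matching. A certificate breaks that argument, since it makes the parameters dependent. We restore near-independence by revealing a random subset of them. The error is quadratic in the number of samples, which yields the factor $\sqrt b$ in place of the generic $b$.

In the parameter range of Table 1, auditing without a certificate therefore costs nearly as much as learning, and the full saving requires $\tilde\Omega(n)$ bits. We do not know whether the bound is tight for intermediate $b$. Our MHR lower bounds use integer-valued distributions, as does the main MHR lower bound of [15]. We do not settle the purely continuous MHR case.

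### 1.3 Other Related Works

Our model is the PAC verification model of Goldwasser, Rothblum, Shafer, and Yehudayoff [14], applied to auctions. Mutreja and Shafer [21] proved a square-root lower bound in that model for classification, and our Theorem 2 follows the same plan, with the mixture argument of Paninski [23]. Proof systems for properties of distributions are studied in [6, 7, 16], and Bun, Desai, and Ferreira Pinto [4] relate PAC verification to testing against bounded distinguishers. Recent work [26] computes upper confidence bounds on the optimal multi-item revenue from samples.

Running identity tests on dyadic partitions is an idea of Diakonikolas, Kane, and Nikishkin [12]. That one-sided hypotheses are hard to test was shown by Juditsky and Nemirovski [18] for positivity, and by Aliakbarpour et al. [1] for monotonicity. Chebyshev moment matching appears in [1, 28]. Pinning is due to Montanari [20] and Raghavendra and Tan [25]. The comparison of a weak channel with an erasure channel is from Polyanskiy and Wu [24].

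## 2 Preliminaries

### 2.1 Model

Auctions are dominant strategy truthful and individually rational, with nonnegative payments. Given the other bids, a bidder in such an auction faces a random posted price. We write $\mathrm{Rev}(M,\mathbf D)$ for the expected revenue of $M$ and $\mathrm{Opt}(\mathbf D)$ for its supremum over $M$. The *quantile* of $t$ is $q^{D}(t)=\Pr_{D}[v\ge t]$. The *revenue curve* is $R(u)=u\cdot\sup\{t:q^D(t)\ge u\}$. We write $\mathbf D^B$ for $\mathbf D$ with every value capped at $B$.

We consider four families.

- *Regular:* values are positive and each revenue curve is concave.
- *MHR:* values are positive and each $\ln q^{D_i}$ is concave, either on $[0,\infty)$ or, for integer-valued $D_i$, on the nonnegative integers.
- *$[1,H]$:* values lie in $[1,H]$, where $H\ge2$.
- *$[0,1]$-additive:* values lie in $[0,1]$.

An auction is *$\epsilon$-optimal* if it earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ in the first three families, or $\mathrm{Opt}(\mathbf D)-\epsilon$ in the last.

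**Myerson's Auction.** The auction $M_{\mathbf P}$ sells to the bidder with the highest nonnegative ironed virtual value under $\mathbf P$ and breaks ties lexicographically. Bids are rounded down to the support, and bids below the support lose.

Suppose $\mathbf P$ is bounded. Let $\bar R_i$ be the least nondecreasing concave majorant of bidder $i$'s revenue curve, and let $\bar\phi_i=\bar R_i'$. For independent uniform quantiles $U_i$,
$$\mathrm{Opt}(\mathbf P)=\mathbf E\max_i\bar\phi_i(U_i).$$
Bidder $i$'s expected payment is $\mathbf E[\bar\phi_i(U_i)\mathbf 1(i\text{ wins})]$.

The lower bounds use ordinary virtual values. For a density $f$, these are $\phi(v)=v-q(v)/f(v)$. For a discrete distribution with masses $f$, they are $\phi(v)=v-(v^+-v)q(v^+)/f(v)$, where $v^+$ is the next support point. An atom at the largest value has $\phi(v)=v$. Expected revenue is at most expected virtual surplus, and every monotone allocation rule has payments that attain equality [13, 22].

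**Verifying.** A *verifier* has $m$ private samples from $\mathbf D$. She interacts with a prover, and then rejects or outputs an auction. For every $\mathbf D$ in the family we require:

- *Completeness:* with the honest prover, who knows $\mathbf D$, she outputs an $\epsilon$-optimal auction with probability at least $0.9$.
- *Soundness:* with any prover, she outputs an auction that is not $\epsilon$-optimal with probability at most $0.1$.

**Auditing.** An *auditor* for a fixed auction $M$ has $m$ private samples and a certificate $\sigma\in\{0,1\}^b$ chosen before they are drawn. For every $\mathbf D$ in the family we require:

- If $M$ is exactly optimal, she accepts some $\sigma$ with probability at least $0.9$.
- If $M$ is not $\epsilon$-optimal, she accepts each $\sigma$ with probability at most $0.1$.

### 2.2 Technical Preliminaries

We write $\mathbf D\succeq\mathbf P$ if $q^{D_i}\ge q^{P_i}$ for all $i$.

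**Lemma 1 (Strong Revenue Monotonicity [11]).** *If $\mathbf D\succeq\mathbf P$, then $\mathrm{Opt}(\mathbf D)\ge\mathrm{Rev}(M_{\mathbf P},\mathbf D)\ge\mathrm{Opt}(\mathbf P)$.*

For $B\le B'$ we have $\min\{v,B\}\ge\frac B{B'}\min\{v,B'\}$. Hence
$$\tfrac B{B'}\,\mathrm{Opt}(\mathbf D^{B'})\le\mathrm{Opt}(\mathbf D^B)\le\mathrm{Opt}(\mathbf D^{B'}).\tag{1}$$

Let $h^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Recall that $h^2\le D_{\rm KL}\le\chi^2$.

**Lemma 2 (Identity Testing [10]).** *There is a constant $c_0>0$ with the following property. Given a distribution $\nu$ on $K$ points and $O(\lceil\sqrt K/\tau\rceil\log(2/\delta))$ samples from $\mu$, one can accept if $\chi^2(\mu\|\nu)\le c_0\tau$ and reject if $h^2(\mu,\nu)\ge\tau$, with error probability at most $\delta$.*

**Lemma 3 (Relative Deviations [27]).** *Let $E$ be the empirical distribution of $m'$ samples from a distribution $D$ on $\mathbb R$, and let $\ell=\ln(2m'/\delta)$. With probability at least $1-\delta$, every interval $A$ satisfies*
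$$|D(A)-E(A)|=O\big(\sqrt{E(A)\ell/m'}+\ell/m'\big).$$

The next two lemmas are essentially known. Appendix A proves them in the form we use.

**Lemma 4 (Contraction; cf. [24]).** *Suppose $Y$ is generated from a finitely supported $X$ by a channel $W$ with $\chi^2(W_x\|W_{x'})\le\eta$ for all $x,x'$. If $Y$ is independent of $(U,Z)$ given $X$, then $I(U;Y\mid Z)\le\eta\, I(U;X\mid Z)$.*

**Lemma 5 (Truncation; cf. [11, 15]).** *Let $0<\epsilon<1/3$. Set $p=\epsilon/4$ for the regular family, $p=1/(C\ln(2/\epsilon))$ for the MHR family, where $C$ is a large constant, and $p=1/H$ for the $[1,H]$ family. Then $\mathrm{Opt}(\mathbf D^B)\ge(1-\epsilon)\mathrm{Opt}(\mathbf D)$ for $B=\mathrm{Opt}(\mathbf D)/p$.*

## 3 Upper Bounds

### 3.1 The Rank Test

Let $\mathbf P$ be the claimed product distribution. The *rank* of a value $v$ of bidder $i$ is
$$\Pr_{P_i}[v'>v]+\xi\Pr_{P_i}[v'=v],$$
where $\xi$ is uniform on $[0,1]$. The rank is uniform when $v\sim P_i$. Let $Q_i$ be its law when $v\sim D_i$. Intervals of ranks are closed on the left and open on the right, except that they include the endpoint $1$.

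> **Algorithm 1: Rank Test** (accuracy $\epsilon<1/3$)
>
> 1. In the additive family, let $B=\beta=1$. Otherwise, reject if $\mathbf P$ has mass at the value $0$, and choose $B$ so that $\beta:=\mathrm{Opt}(\mathbf P^B)$ equals $pB/2$. Let $\rho=\beta/B$.
> 2. Let $r_i$ be bidder $i$'s expected payment in $M_{\mathbf P^B}$ on $\mathbf P^B$. Let $u_i$ be the smallest power of two that is at least $\min\{1,(r_i+\beta/n)/B\}$.
> 3. Let $J=\lceil\log_2(64/\epsilon)\rceil$. For $0\le k\le\lceil\log_2(n/\rho)\rceil$ and $1\le j\le J$, define a partition $\Pi_{i,k,j}$ of $[0,1]$. If $2^ku_i\le1$, its cells are the $2^j$ equal parts of the *window* $[0,2^ku_i)$, and the rest of $[0,1]$ if nonempty. Otherwise it has a single cell.
> 4. For each $(k,j)$, consider pairs $(i,I)$ with $I\in\Pi_{i,k,j}$. Use Lemma 2 to test $\mu(i,I)=Q_i(I)/n$ against $\nu(i,I)=|I|/n$. Use error probability $0.01\cdot2^{-k-j}$ and distance parameter $\tau_{k,j}/n$, where
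> $$\tau_{k,j}=c\,\rho\,\epsilon^2\,2^{k/2+j}j^{-4}$$
> for a small constant $c>0$. To draw from $\mu$, pick a uniformly random bidder and rank an unused sample value of hers.
> 5. Reject if a test rejects or the samples run out. Otherwise output $M_{\mathbf P^B}$.

The cap in the first step exists. By (1), $\mathrm{Opt}(\mathbf P^B)/B$ is continuous in $B$. It tends to $1$ as $B\to0$ and to $0$ as $B\to\infty$. Since $\sum_ir_i\le\beta$, the second step gives
$$Bu_i\ge r_i,\qquad u_i\ge\rho/n,\qquad\textstyle\sum_iu_i\le4\rho.\tag{2}$$

**Theorem 1.** *For any $0<\epsilon<1$, Algorithm 1 with accuracy $\epsilon/3$ is a complete and sound verifier, where the honest prover sends $\mathbf D$. The number of samples is:*

1. *$O(\sqrt n\,\epsilon^{-3})$ for regular distributions;*
2. *$O(\sqrt n\,\epsilon^{-2}\log(2/\epsilon))$ for MHR distributions;*
3. *$O(\sqrt n\,H\epsilon^{-2})$ for $[1,H]$-bounded distributions;*
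4. *$O(\sqrt n\,\epsilon^{-2})$ for $[0,1]$-bounded distributions with additive error.*

*It remains complete if the honest prover instead sends the product of the empirical marginals of $\tilde O(N)$ samples of its own.*

### 3.2 Meta Analysis

#### Step 1: Analysis via Revenue Monotonicity

**Lemma 6.** *Let $\mathbf P$ and $\mathbf D$ be product distributions on $[0,B]^n$, and let $r_i$ be bidder $i$'s expected payment in $M_{\mathbf P}$ on $\mathbf P$. Suppose that $g_i,\lambda_i>0$ satisfy*
$$|q^{D_i}(t)-q^{P_i}(t)|\le g_i/B+\lambda_iq^{P_i}(t)\qquad\text{for all }0<t\le B.$$
*Let $\Gamma=\sum_i(g_i+\lambda_ir_i)$. Then*
$$\mathrm{Opt}(\mathbf D)\le\mathrm{Opt}(\mathbf P)+\Gamma\qquad\text{and}\qquad\mathrm{Rev}(M_{\mathbf P},\mathbf D)\ge\mathrm{Opt}(\mathbf P)-\Gamma.$$

*Proof.* **The optimal revenue.** Define $\bar R_i$ and $\bar\phi_i$ from $P_i$, and let $\tilde\phi_i(u)=\bar\phi_i(u/(1+\lambda_i))\ge\bar\phi_i(u)$. Consider a price $t\in(0,B]$ that sells with probability $u\le q^{D_i}(t)$. Let $u'=\min\{u/(1+\lambda_i),q^{P_i}(t)\}$. Then $u\le(1+\lambda_i)u'+g_i/B$ and $tu'\le\bar R_i(u')$. Hence
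$$tu\le g_i+(1+\lambda_i)\bar R_i\Big(\frac u{1+\lambda_i}\Big)=g_i+\int_0^u\tilde\phi_i.$$
Other prices earn nothing. Average this inequality over the random price that each bidder faces in an arbitrary auction. Since there is one item, we get
$$\mathrm{Opt}(\mathbf D)\le\sum_ig_i+\mathbf E\max_i\tilde\phi_i(U_i).$$

Let $w_i=\max_{l\ne i}\bar\phi_l(U_l)$, or $0$ if $n=1$. Pointwise,
$$\max_i\tilde\phi_i-\max_i\bar\phi_i\le\sum_i\big[(\tilde\phi_i-w_i)^+-(\bar\phi_i-w_i)^+\big].$$
Indeed, every term is nonnegative, and the term of a maximizer of $\tilde\phi_i$ equals the left side. A change of variables gives $\mathbf E(\tilde\phi_i-w_i)^+\le(1+\lambda_i)\mathbf E(\bar\phi_i-w_i)^+$. Finally, $\mathbf E(\bar\phi_i-w_i)^+\le r_i$. This proves the first claim.

**The revenue of $M_{\mathbf P}$.** Obtain $D_i'$ from $D_i$ by moving its lowest $\min\{1,g_i/B\}$ probability mass to $B$. Revenue lies in $[0,B]$, so this changes the expected revenue of $M_{\mathbf P}$ by at most $\sum_ig_i$.

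Let $c_i=\min\{1,\max\{1-\lambda_i,g_i/B\}\}>0$. Obtain $P_i'$ from $P_i$ by replacing the value with $0$ with probability $1-c_i$. Then $\mathbf D'\succeq\mathbf P'$. This replacement scales both axes of the revenue curve by $c_i$, so it preserves the nonnegative ironed virtual values, and $M_{\mathbf P'}=M_{\mathbf P}$. By Lemma 1,
$$\mathrm{Rev}(M_{\mathbf P},\mathbf D')\ge\mathrm{Opt}(\mathbf P')\ge\sum_ic_ir_i\ge\mathrm{Opt}(\mathbf P)-\sum_i\lambda_ir_i.$$
The middle inequality counts the ironed virtual value of the original winner whenever her value is not replaced. ∎

#### Step 2: From Cells to Quantiles

Let $h_{i,k,j}^2=\sum_{I\in\Pi_{i,k,j}}(\sqrt{Q_i(I)}-\sqrt{|I|})^2$. In test $(k,j)$ we have $h^2(\mu,\nu)=\frac1n\sum_ih^2_{i,k,j}$.

**Lemma 7.** *Suppose that $\sum_ih_{i,k,j}^2\le\tau_{k,j}$ for all $(k,j)$. Then*
$$\mathrm{Opt}(\mathbf D^B)\le\mathrm{Opt}(\mathbf P^B)+\epsilon\beta\qquad\text{and}\qquad\mathrm{Rev}(M_{\mathbf P^B},\mathbf D)\ge\mathrm{Opt}(\mathbf P^B)-\epsilon\beta.$$

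*Proof.* Define
$$g_i=2B\,2^{-J}u_i+4B\sum_{k,j}2^{-k}\Big(2\sqrt{2^{k-j}u_i}\;h_{i,k,j}+h_{i,k,j}^2\Big).$$

Fix a price $t$ and let $u=q^{P_i}(t)$. Values at least $t$ have rank at most $u$, and smaller values have rank at least $u$. So
$$Q_i[0,u)\le q^{D_i}(t)\le Q_i[0,u].$$
Let $k$ index the smallest window that contains $u$. Then $2^k\le2\max\{1,u/u_i\}$.

Let $I^*$ be the cell of $\Pi_{i,k,J}$ that contains $u$, with left endpoint $x$. Then $q^{D_i}(t)$ lies between $Q_i[0,x)$ and $Q_i[0,x)+Q_i(I^*)$. The interval $[0,x)$ is a disjoint union of at most one cell from each level $j$. A level-$j$ cell $I$ in the window satisfies
$$\big|Q_i(I)-|I|\big|\le2\sqrt{2^{k-j}u_i}\;h_{i,k,j}+h_{i,k,j}^2.$$
Adding these errors and the rounding error $|I^*|=2^{k-J}u_i$ gives
$$|q^{D_i}(t)-u|\le2^k\,\frac{g_i}{2B}\le\frac{g_i}B\Big(1+\frac u{u_i}\Big).$$

Thus Lemma 6 applies to $\mathbf P^B$ and $\mathbf D^B$ with $\lambda_i=g_i/(Bu_i)$. By (2), $\Gamma\le2\sum_ig_i$. By Cauchy–Schwarz, (2), and $B\rho=\beta$,
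$$\sum_ig_i\le8\beta\,2^{-J}+16\sqrt c\,\epsilon\beta\sum_{k,j}2^{-k/4}j^{-2}+4c\,\epsilon^2\beta\sum_{k}\sum_{j\le J}2^{j-k/2}.$$
The three terms are at most $\epsilon\beta/8$, $O(\sqrt c\,\epsilon\beta)$, and $O(c\,\epsilon\beta)$. Their sum is at most $\epsilon\beta/2$ for small $c$. Finally, $M_{\mathbf P^B}$ earns the same on $\mathbf D$ as on $\mathbf D^B$. ∎

#### Step 3: Counting Samples

**Lemma 8.** *With $m=O(\sqrt n\,\rho^{-1}\epsilon^{-2})$, the samples run out with probability at most $0.01$.*

*Proof.* Test $(k,j)$ has a domain of size at most $n(2^j+1)$. The total number of draws is therefore at most
$$T=O\Big(\frac{n^{3/2}}{\rho\epsilon^2}\sum_{k,j}(k+j)\,j^4\,2^{-(k+j)/2}\Big)=O\Big(\frac{n^{3/2}}{\rho\epsilon^2}\Big).$$
The ceilings in Lemma 2 add only a poly-logarithmic term. We may take $T/n$ to be at least a large multiple of $\sqrt n$. By a Chernoff bound, with probability at least $1-ne^{-T/(3n)}\ge0.99$, no bidder is picked more than $2T/n$ times. ∎

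**Lemma 9.** *Let $\mathbf P$ be the product of the empirical marginals of $m'$ samples, for a suitable $m'=\tilde O(n\rho^{-1}\epsilon^{-2})$. With probability at least $0.99$, every test has $\chi^2(\mu\|\nu)\le c_0\tau_{k,j}/n$.*

*Proof.* Apply Lemma 3 to each bidder with $\delta=0.01/n$. Fix a cell $I$. The values whose rank lies in $I$ with probability one form an interval $A$. At most two other values $v$ have a positive probability $\alpha_v$ of having their rank in $I$. So
$$Q_i(I)=D_i(A)+\sum_v\alpha_vD_i(\{v\}),$$
and $|I|$ is given by the same formula with $P_i$ in place of $D_i$. Lemma 3 yields
$$\big|Q_i(I)-|I|\big|=O\big(\sqrt{|I|\ell/m'}+\ell/m'\big).$$
By (2), every cell has length at least $2^{-J}\rho/n$, which we may take to exceed $\ell/m'$. Hence $\chi^2(\mu\|\nu)=O(2^j\ell/m')$. It suffices that $m'$ be a large multiple of $n\rho^{-1}\epsilon^{-2}J^4\ell$. ∎

### 3.3 Proof of Theorem 1

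Write $\epsilon$ for the accuracy of the algorithm. If the hypothesis of Lemma 7 fails, the algorithm rejects with probability at least $0.99$. Suppose it holds. In the additive family, Lemma 7 shows that the output loses at most $2\epsilon$.

In the other families, let $B^*=\mathrm{Opt}(\mathbf D)/p$. If $B<B^*$, then (1) and Lemma 5 give
$$\mathrm{Opt}(\mathbf D^B)\ge(1-\epsilon)pB=2(1-\epsilon)\beta>(1+\epsilon)\beta,$$
which contradicts Lemma 7. So $B\ge B^*$, and
$$(1-\epsilon)\mathrm{Opt}(\mathbf D)\le\mathrm{Opt}(\mathbf D^B)\le(1+\epsilon)\beta.$$
The output earns at least $(1-\epsilon)\beta\ge(1-3\epsilon)\mathrm{Opt}(\mathbf D)$. This proves soundness.

If $\mathbf P=\mathbf D$, then $\mu=\nu$ in every test. If $\mathbf P$ is empirical, Lemma 9 applies. The error probabilities of the tests sum to at most $0.02$, so the algorithm accepts with probability at least $0.96$. It outputs a bad auction with probability at most $0.01$, so it is complete. The sample bounds follow from Lemma 8, with $\rho=1$ in the additive family and $\rho=p/2$ otherwise. ∎

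## 4 Lower Bounds

In both theorems, $c>0$ is a small absolute constant.

**Theorem 2.** *Let $n\ge2$ and $\epsilon\le c$. Every complete and sound verifier, with any amount of interaction, needs:*

1. *$\Omega(\sqrt n\,\epsilon^{-3})$ samples for regular distributions;*
2. *$\Omega(\sqrt n\,\epsilon^{-2}\log^{-2}n)$ samples for MHR distributions, provided $\epsilon\le c/\log n$;*
3. *$\Omega(\sqrt n\,H\epsilon^{-2})$ samples for $[1,H]$-bounded distributions;*
4. *$\Omega(\sqrt n\,\epsilon^{-2})$ samples for $[0,1]$-bounded distributions with additive error.*

**Theorem 3.** *Let $n$ be sufficiently large and let $\epsilon\le c/\log^3n$. For each family there is a sequential posted-price auction $M^*$ with the following property. For $1\le b\le cn/\log^2n$, every auditor for $M^*$ with $b$-bit certificates needs*
$$m=\Omega\Big(\frac N{\sqrt b\,\log^6n}\Big)$$
*samples. For the two bounded families, $\log^6n$ may be replaced by $\log^4n$.*

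The case $b=1$ includes auditors that use no certificate. For the bounded families, $O(N/n)$ samples suffice to estimate the revenue of a given auction. An auditor can therefore compare $M^*$ with the output of the learner of [15], using $\tilde O(N)$ samples in total. Given a long certificate, she can compare it with the output of Algorithm 1, using $O(N/\sqrt n)$ samples. So for these families Theorem 3 is tight at both ends of its range, up to logarithmic factors.

### 4.1 Meta Hard Instance

We use $n+1$ bidders, which affects only constants. The *default bidder* has a fixed value $v_0>0$. *Challenger* $i\in[n]$ has distribution $D_{\theta_i}$, where $\theta_i\in[-1,1]$. Let $\mathbf D_\theta$ be the resulting product distribution, and let $\phi_\theta$ be the virtual value function of $D_\theta$. We require values $v_0<a<z$ such that:

- **a)** $dD_\theta=(1+\theta\psi)\,dD_0$, where $|\psi|\le1/2$ and $\psi(v)=0$ for $v<a$. Also, $\Pr_{D_0}[v\ge a]\le1/n$.
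- **b)** The largest value is $z$, and it is an atom. For $v<a$ we have $\phi_\theta(v)\le v_0$.
- **c)** On $[a,z)$ we have $(\phi_\theta-v_0)\,dD_\theta=\theta\,d\omega$, for a nonnegative measure $\omega$ of total mass $\Delta$.
- **d)** If $\theta>0$, then $\phi_\theta$ is nondecreasing on $[a,z]$.

Let $\kappa=\mathbf E_{D_0}[\psi^2]$. Let $\Lambda_\theta$ be the likelihood ratio of $m$ samples from $D_\theta$ against $m$ samples from $D_0$. Since $\mathbf E_{D_0}\psi=0$,
$$\mathbf E_{D_0}[\Lambda_\theta\Lambda_{\theta'}]=(1+\kappa\theta\theta')^m.\tag{3}$$

The auction $M^*$ offers the price $z$ to each challenger in turn. If none accepts, it offers the price $v_0$ to the default bidder. The *loss* of an auction $M$ is $\mathrm{Opt}(\mathbf D_\theta)-\mathrm{Rev}(M,\mathbf D_\theta)$. We write $\theta^\pm=\max\{\pm\theta,0\}$.

**Lemma 10.** *If all $\theta_i\le0$, then $M^*$ is optimal. For every auction $M$ there are $y_1,\dots,y_n\in[0,1]$, not depending on $\theta$, such that the loss of $M$ is at least*
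$$\frac\Delta e\sum_i\big(\theta_i^+(1-y_i)+\theta_i^-y_i\big).$$
*For $M^*$, all $y_i$ are $0$.*

*Proof.* Consider the rule that sells to the highest virtual value, with ties broken first in favor of the default bidder and then lexicographically. By b)–d) it is monotone. So the optimal revenue is the expected maximum virtual value. When all $\theta_i\le0$, this rule is $M^*$.

Let $\mathcal V_i$ be the event that $v_i\in[a,z)$ and all other challengers are below $a$. These events are disjoint. The other challengers are all below $a$ with probability at least $(1-1/n)^{n-1}\ge1/e$. By a), their conditional law does not depend on $\theta$.

Let $x_i$ be the allocation of $M$ to challenger $i$. On $\mathcal V_i$, the virtual surplus lost is at least $(\phi_{\theta_i}-v_0)(1-x_i)$ if $\theta_i>0$. It is at least $(v_0-\phi_{\theta_i})x_i$ if $\theta_i<0$. Let $y_i$ be the mean of $x_i$ when $v_i\sim\omega/\Delta$ and the others are conditioned to be below $a$. Integrating and using c) proves the bound. ∎

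### 4.2 Meta Analysis

#### Verifiers

**Lemma 11.** *Suppose a verifier is complete, and against any prover it outputs an auction with loss at least $n\Delta/(20e)$ with probability at most $0.1$. Then $m\ge10^{-4}/(\kappa\sqrt n)$.*

*Proof.* Suppose not. Draw $\theta$ uniformly from $\{\pm1\}^n$, and let the prover behave as the honest prover for $\mathbf D_{\mathbf 0}$. By (3), the $\chi^2$-divergence between the samples in this experiment and samples from $\mathbf D_{\mathbf 0}$ is at most
$$\cosh(m\kappa)^n-1\le e^{n(m\kappa)^2/2}-1<10^{-7}.$$
So the verifier rejects with probability at most $0.11$.

Given her output, let $s_i=+1$ if $y_i\le1/2$ and $s_i=-1$ otherwise. If she rejects, let $s_i=+1$. By (3), $m$ samples from $D_1$ and $m$ samples from $D_{-1}$ are within total variation distance $\sqrt{e^{m\kappa}-1}\le0.02$. Hence $\Pr[\theta_i=s_i]\ge0.49$ for each $i$.

It follows that $\theta$ and $s$ agree in at least $n/10$ coordinates with probability at least $(0.49-0.1)/0.9>0.43$. By Lemma 10, with probability at least $0.32$ she outputs an auction with loss at least $n\Delta/(20e)$. This is a contradiction. ∎

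#### Auditors

**Proof Sketch.** We draw the parameters from a prior $\pi_0$ under which $M^*$ is optimal, and give the auditor the honest certificate. After we condition on the certificate and on some of the parameters, the remaining ones look independent to her, and most still have a law close to $\pi_0$. We then replace half of each such law by a prior $\pi_1$ that makes $M^*$ lose revenue. The auditor cannot notice, because $\pi_0$ and $\pi_1$ share many moments.

**Lemma 12.** *Let $d\ge1$ and $x^*=1/(4d^2)$. There are finitely supported distributions $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{x^*\}$ such that:*

1. *their first $d$ moments agree;*
2. *$\pi_1(x^*)\ge3/4$;*
3. *every atom of $\pi_0$ has mass at least $1/(8d^2)$.*

*Proof.* Let $x_j=(\cos(j\pi/d)-1)/2$ for $0\le j\le d$. Let $w_j$ be the Lagrange weights such that $f(x^*)=\sum_jw_jf(x_j)$ for all polynomials $f$ of degree at most $d$. They sum to $1$, the sign of $w_j$ is $(-1)^j$, and $w_0\ge1$. The Chebyshev polynomial $T_d$ satisfies $T_d(1+2x_j)=(-1)^j$. Hence
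$$\sum_j|w_j|=T_d(1+2x^*)\le T_d(\cosh(1/d))=\cosh1.$$
So $S=\sum_{j\text{ even}}w_j\le(1+\cosh1)/2<1.28$. Define
$$\pi_0=\frac1S\sum_{j\text{ even}}w_j\delta_{x_j},\qquad\pi_1=\frac1S\Big(\delta_{x^*}+\sum_{j\text{ odd}}|w_j|\delta_{x_j}\Big).$$
The first two claims follow.

By the barycentric formula for these nodes [2], $|w_j|$ is proportional to $1/(x^*-x_j)$, halved when $j\in\{0,d\}$. Thus $|w_j|\ge w_0x^*/(1+x^*)\ge0.8\,x^*$, which gives the third claim. ∎

Let $Y_i$ denote the $m$ sample values of challenger $i$.

**Lemma 13 (Pinning).** *Let $\theta\sim\pi_0^n$, let $\sigma\in\{0,1\}^b$ be a function of $\theta$, and suppose $m\kappa\le1/(40\sqrt b)$. There is $s\in[0,1/2]$ with the following property. Let $R$ contain each challenger independently with probability $s$. Let $Z=(R,\theta_R,\sigma)$, and let $\bar\pi_i$ be the law of $\theta_i$ given $Z$. Then:*

1. *$\mathbf E\sum_{i\notin R}D_{\rm KL}(\bar\pi_i\|\pi_0)\le2b$;*
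2. *the law of $(Y_1,\dots,Y_n)$ given $Z$ is within expected total variation distance $0.2$ of the product of its marginals.*

*Proof.* Give the challengers independent uniform times in $[0,1]$, and let $R_s$ be the set with time less than $s$. Define
$$F_i(s)=I(\theta_i;\ \sigma,\theta_{R_s\setminus\{i\}}\mid R_s),\qquad F=\sum_iF_i.$$
Each $F_i$ is nondecreasing. The $\theta_i$ are independent, so the chain rule in the order of the times gives
$$\int_0^1F(s)\,ds=I(\theta;\sigma)\le b.$$
Therefore $F(1/2)\le2b$. This proves the first claim for every $s\le1/2$.

Let $\eta=1/(10\sqrt b)$. The interval $[0,1/2]$ contains at least $1/(4\eta)$ consecutive intervals of length $\eta$. We can thus choose $s$ so that
$$F(s+\eta)-F(s)\le8b\eta.\tag{4}$$

For $x,x'\in[-1,0]$, condition a) gives $\chi^2(D_x\|D_{x'})\le2\kappa$. For $m$ samples the divergence is at most $(1+2\kappa)^m-1\le4m\kappa\le\eta$. So Lemma 4 applies to each channel $\theta_i\to Y_i$. We use it in two ways. First,
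$$I(Y_i;Y_{-i}\mid Z)\le\eta\,I(\theta_i;Y_{-i}\mid Z).$$

Second, let $\tilde Y_l$ reveal $\theta_l$ with probability $\eta$, independently of everything else, and reveal nothing otherwise. Let $Z'$ consist of $Z$ and observations of either kind for the challengers other than $i$ and $l$. Then
$$I(\theta_i;Y_l\mid Z')\le\eta\,I(\theta_i;\theta_l\mid Z')=I(\theta_i;\tilde Y_l\mid Z').$$
We may therefore replace each $Y_l$ by $\tilde Y_l$, one at a time, without decreasing the information about $\theta_i$. Together, $Z$ and $\tilde Y_{-i}$ reveal each other parameter independently with probability at most $s+\eta$. Also, nothing remains to be learned if $i\in R$. Hence
$$I(\theta_i;Y_{-i}\mid Z)\le I(\theta_i;\tilde Y_{-i}\mid Z)\le F_i(s+\eta)-F_i(s).$$

The expected KL divergence between the conditional law of the samples and the product of its marginals equals $\sum_iI(Y_i;Y_{<i}\mid Z)$. By the bounds above and (4), this is at most $8b\eta^2=0.08$. Pinsker's and Jensen's inequalities give the second claim. ∎

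**Lemma 14.** *Let $n$ be sufficiently large, $d=\lceil\ln n\rceil$, and $1\le b\le10^{-6}n/d^2$. Suppose an auditor for $M^*$ accepts each certificate with probability at most $0.1$ whenever the loss is at least $n\Delta/(40ed^2)$. Then $m\ge1/(40\kappa\sqrt b)$.*

*Proof.* Suppose not. We consider three experiments.

**First experiment.** Draw $\theta\sim\pi_0^n$. By Lemma 10, $M^*$ is optimal. So some certificate $\sigma=\sigma(\theta)$ is accepted with probability at least $0.9$. Let $Z$ and $\bar\pi_i$ be as in Lemma 13.

**Second experiment.** Keep $Z$, and with it $\sigma$. Redraw the parameters independently from the $\bar\pi_i$ before generating the samples. By Lemma 13, the auditor accepts with probability at least $0.7$.

**Third experiment.** Call $i$ *free* if $i\notin R$ and $\bar\pi_i\ge\pi_0/2$ pointwise. For each free $i$, draw the parameter instead from the probability distribution
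$$\bar\pi_i+\tfrac12(\pi_1-\pi_0).$$
Let $e_j$ be the difference between the $j$-th moments of $\pi_1$ and $\pi_0$. By (3),
$$\mathbf E_{D_0}\Big[\big(\mathbf E_{\pi_1}\Lambda_\theta-\mathbf E_{\pi_0}\Lambda_\theta\big)^2\Big]=\sum_{j>d}\binom mj\kappa^je_j^2\le4\sum_{j>d}40^{-j}\le40^{-d}.$$
So the law of each $Y_i$ changes by at most $40^{-d/2}$ in total variation. The total change is at most $n\,40^{-d/2}=o(1)$. The auditor accepts with probability at least $0.69$.

We now show that $M^*$ is bad in the third experiment. If $i\notin R$ is not free, then Lemma 12 gives
$$D_{\rm KL}(\bar\pi_i\|\pi_0)\ge h^2(\bar\pi_i,\pi_0)\ge\frac{(1-2^{-1/2})^2}{8d^2}\ge\frac1{100d^2}.$$
By Lemma 13, the expected number of such challengers is at most $200bd^2\le n/5000$. Moreover, $|R|\le0.6n$ with probability $1-o(1)$. By Markov's inequality, at least $0.3n$ challengers are free with probability at least $0.998-o(1)$.

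Each free challenger independently has parameter $x^*$ with probability at least $3/8$. So with probability at least $0.99$, at least $n/10$ parameters equal $x^*$. In that event the loss of $M^*$ is at least $n\Delta/(40ed^2)$, by Lemma 10.

Given $Z$ and the new parameters, the certificate is fixed and the samples are i.i.d. The auditor therefore accepts with probability at most $0.11$, a contradiction. ∎

### 4.3 Proofs of Theorems 2 and 3

Fix $0<\gamma\le1/4$. For each family we construct distributions that satisfy a)–d) with $n\Delta\ge\gamma/8$. We also give a number $V$ such that an auction with loss greater than $\epsilon V$ is not $\epsilon$-optimal.

#### $[1,H]$-Bounded Distributions

Let $v_0=1$, $a=(H+1)/2$, $z=H$, and $\mu=1/(nH)$. The values $1$, $a$, and $z$ have masses
$$1-\mu,\qquad\tfrac\mu2(1+\theta\gamma),\qquad\tfrac\mu2(1-\theta\gamma).$$
Conditions a), b), and d) are immediate. For c),
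$$(\phi_\theta(a)-1)f_\theta(a)=\tfrac{H-1}2\big(f_\theta(a)-f_\theta(z)\big)=\tfrac{H-1}2\mu\gamma\theta.$$
So $n\Delta\ge\gamma/4$ and $\kappa=\gamma^2/(nH)$. The optimal revenue is at most $1+Hn\mu=2$, and we take $V=2$.

#### $[0,1]$-Bounded Distributions

Take $H=2$ above and halve all values. Then $n\Delta=\gamma/8$, $\kappa=\gamma^2/(2n)$, and $V=1$.

#### Regular Distributions

Let $v_0=1$, $w=1/\gamma-1$, $a=1+w$, and $z=1+2w$. For $v\le a$, let $q^{D_\theta}(v)=\min\{1,1/(nv)\}$. The virtual value below $a$ is $0$. For $v=1+y$ with $w\le y\le2w$, let
$$q^{D_\theta}(v)=\frac{1-\gamma}{ny}\Big(1+\theta\gamma\Big(\frac wy-1\Big)\Big).$$
No value exceeds $z$. Both formulas give the quantile $\gamma/n$ at $a$. On $[a,z)$, the density and the virtual value are
$$f_\theta(v)=\frac{1-\gamma}{ny^2}\Big(1+\theta\gamma\Big(\frac{2w}y-1\Big)\Big),\qquad\phi_\theta(v)=1+\frac{\theta(1-\gamma)}{1+\theta\gamma(2w/y-1)}.$$
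For either sign of $\theta$, this virtual value is nondecreasing and lies in $[0,2]$. So every $D_\theta$ is regular, and b) and d) hold.

We have $\psi=\gamma(2w/y-1)$ on $[a,z)$ and $\psi(z)=-\gamma/2$. So a) holds, with $\kappa\le\gamma^3/n$. Condition c) holds with $d\omega=(1-\gamma)^2\,dy/(ny^2)$, which gives $n\Delta=\gamma(1-\gamma)/2\ge3\gamma/8$. Finally,
$$\mathrm{Opt}(\mathbf D_\theta)\le1+\sum_i\mathbf E(\phi_{\theta_i}-1)^+\le1+n\Delta+(1-\gamma)(1+\gamma/2)\le3,$$
and we take $V=3$.

#### MHR Distributions

Let $L\ge2$ be the smallest integer with $\mu:=(3/4)^{L-1}\le1/n$. Then $\mu\ge3/(4n)$. Let $v_0=L-1$, $a=L$, and $z=L+1$. Give the integer $l\in[1,L]$ the quantile $(3/4)^{l-1}$. Give $a$ and $z$ the masses $\frac\mu2(1+\theta\gamma)$ and $\frac\mu2(1-\theta\gamma)$.

The hazard rate is $1/4$ below $a$, at least $3/8$ at $a$, and $1$ at $z$. So $D_\theta$ is MHR. Conditions a), b), and d) are immediate, and
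$$(\phi_\theta(a)-v_0)f_\theta(a)=f_\theta(a)-f_\theta(z)=\mu\gamma\theta.$$
Thus $n\Delta\ge3\gamma/4$ and $\kappa\le\gamma^2/n$. We take $V=L+1=O(\log(n+1))$.

#### Choosing $\gamma$

For Theorem 2, let $\gamma=1000\,\epsilon V$. Then $n\Delta/(20e)>\epsilon V$, so Lemma 11 gives $m=\Omega(1/(\kappa\sqrt n))$.

For Theorem 3, let $\gamma=1000\,\epsilon V\lceil\ln n\rceil^2$. Then $n\Delta/(40e\lceil\ln n\rceil^2)>\epsilon V$, so Lemma 14 gives $m=\Omega(1/(\kappa\sqrt b))$.

In both cases the assumption on $\epsilon$ ensures that $\gamma\le1/4$. Substituting the four bounds on $\kappa$ proves the theorems. ∎

## References

[1] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. COLT 2019.

[2] J.-P. Berrut and L. N. Trefethen. Barycentric Lagrange interpolation. *SIAM Review*, 2004.

[3] A. Bhattacharyya, S. Gayen, S. Kandasamy, and N. V. Vinodchandran. Testing product distributions: A closer look. ALT 2021.

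[4] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[5] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. COLT 2017.

[6] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, and Q. Yang. Verification of statistical properties: Redefining the possible. arXiv:2611.26951.

[7] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. ITCS 2018.

[8] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.

[9] C. Daskalakis, N. Dikkala, and G. Kamath. Testing Ising models. SODA 2018.

[10] C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? SODA 2018.

[11] N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. STOC 2016.

[12] I. Diakonikolas, D. Kane, and V. Nikishkin. Testing identity of structured distributions. SODA 2015.

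[13] E. Elkind. Designing and learning optimal finite support auctions. SODA 2007.

[14] S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.

[15] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.

[16] T. Herman and G. Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. STOC 2022.

[17] Z. Huang, Y. Mansour, and T. Roughgarden. Making the most of your samples. EC 2015.

[18] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

[19] Y. Cai and C. Daskalakis. Extreme-value theorems for optimal multidimensional pricing. FOCS 2011.

[20] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

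[21] S. Mutreja and J. Shafer. PAC verification of statistical algorithms. COLT 2023.

[22] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[23] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[24] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[25] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[26] Advancing revenue certificates for auction design. arXiv:2612.46416.

[27] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[28] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 4

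Let $\mu$ and $\nu$ be input distributions, and let $\zeta_s=(1-s)\mu+s\nu$. Taylor's formula for $x\ln x$ gives
$$D_{\rm KL}(\mu\|\nu)=\int_0^1s\sum_x\frac{(\mu(x)-\nu(x))^2}{\zeta_s(x)}\,ds.$$
The same formula holds for the output distributions $\mu W$ and $\nu W$. We can write
$$\mu W-\nu W=\sum_x(\mu(x)-\nu(x))(W_x-\zeta_sW).$$
By Cauchy–Schwarz,
$$\int\frac{(\mu W-\nu W)^2}{\zeta_sW}\le\sum_x\frac{(\mu(x)-\nu(x))^2}{\zeta_s(x)}\cdot\sum_x\zeta_s(x)\,\chi^2(W_x\|\zeta_sW).$$
The last factor is at most $\eta$, by convexity of $\chi^2$. Hence $D_{\rm KL}(\mu W\|\nu W)\le\eta\, D_{\rm KL}(\mu\|\nu)$. Take $\mu$ to be the law of $X$ given $(U,Z)$ and $\nu$ its law given $Z$, and average. ∎

### A.2 Proof of Lemma 5

The regular case is due to [11], and the continuous MHR case follows from [19]. The argument below also covers positive integer values.

Let $V=\mathrm{Opt}(\mathbf D)$ and $q_i=q^{D_i}$. In the $[1,H]$ family we have $B\ge H$, so there is nothing to prove.

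Given an auction $M$, define an allocation rule for $\mathbf D^B$ as follows. Sell to the first bidder who bids $B$, and follow $M$ if there is none. This rule is monotone. When all other bids are below $B$, a bidder who faced the price $t$ in $M$ now faces $\min\{t,B\}$. Conditioned on any value of bidder $l$, the auction $M$ collects at most $V$ in expectation from the other bidders. Therefore
$$V-\mathrm{Opt}(\mathbf D^B)\le V\sum_lq_l(B)+\sum_i\sup_{t\ge B}\big(tq_i(t)-Bq_i(B)\big).\tag{5}$$
Posting a common price $t>V$ earns at most $V$, so
$$\sum_iq_i(t)\le-\ln(1-V/t).\tag{6}$$

**Regular distributions.** By (6), $\sum_iq_i(B)\le2p$. Let $t\ge B$ and $u>q_i(B)$. Concavity of the revenue curve gives
$$Bu\ge R_i(u)\ge(1-u)\,tq_i(t).$$
Letting $u$ decrease to $q_i(B)$, and using $tq_i(t)\le V$, we get $tq_i(t)-Bq_i(B)\le Vq_i(B)$. So the right side of (5) is at most $4pV=\epsilon V$.

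**MHR distributions.** Choose $t_0\in[4V,5V]$. If some bidder is integer-valued, then $V\ge1$, and we take $t_0$ to be an integer. By (6), $\sum_iq_i(t_0)\le1/3$. Log-concavity and $q_i(0)=1$ give $q_i(jt_0)\le q_i(t_0)^j$. Hence $\sum_iq_i(jt_0)\le3^{-j}$ for every integer $j\ge1$.

Let $j_0=\lfloor1/(5p)\rfloor$, so that $B\ge j_0t_0$. The right side of (5) is at most
$$3^{-j_0}V+5V\sum_{j\ge j_0}(j+1)3^{-j}.$$
This is at most $\epsilon V$ when the constant $C$ is large enough. ∎
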